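\documentclass[12pt]{article}

\usepackage[round]{natbib}
\usepackage{amsmath, amssymb, booktabs, float, hyperref}

\def\endp{\hfill $\square$}
\newcommand{\D}{\mathcal{D}_{\tau}}
\newcommand{\V}{\mathcal{V}_{\tau}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{\textbf{A short proof of exactness for a corrected search for 3-dimensional Tukey depth regions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{12cm}
\small \textbf{Abstract}.
Liu (2014) computes a Tukey depth region in $\R^{3}$ by a search that moves from one pair of observations to another, and his main theorem asserts that the result is exact. As printed, that theorem is false: we give seven integer points on which the search fails from every starting pair. The theorem holds at every depth level $k \ge 1$, with the same hypotheses and the same complexity bound, once the search follows the planes that cut off $k-2$ observations as well as those that cut off $k-1$. Our proof is short and self-contained. The depth region is the Minkowski difference of two polytopes, and the corrected search runs through the facets of one of them.

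\vspace{1mm}
{\bf\itshape Key words:} Tukey depth; Depth regions; Exact algorithm; $k$-set polytope; Minkowski difference

\vspace{1mm}
{\bf Mathematics Subject Classification Codes:} 62H12; 52B55; 68U05
\end{minipage}
\end{center}

\section{Introduction}
\label{Introduction}

Let $\mathcal{X}^{n} = \{X_{1}, \ldots, X_{n}\}$ be a data set in $\R^{p}$, with empirical distribution $F_{n}$. The depth of a point $x$ in the sense of \citet{Tuk1975} is
\begin{equation}
\label{depth}
d(x, F_{n}) = \min_{\|u\| = 1} \frac{1}{n} \#\{i : u^{T}X_{i} \le u^{T}x\}.
\end{equation}
Its upper level sets, the depth regions, play the part of quantiles for multivariate data.
\medskip

For data in general position, the region of depth at least $k/n$ is the intersection of the \emph{critical} halfspaces, which have $p$ observations on their boundary and cut off exactly $k-1$ others \citep{PS2011}. \citet{PS2012} compute the region by traversing cones of directions. For $p = 3$, \citet{Liu2014} proposed a faster search. It starts from one pair of observations, finds the critical planes through that pair, and continues with the new pairs on those planes. Theorem 1 of that paper states that the halfspaces found in this way cut out the depth region.
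\medskip

The proof given there takes for granted that all critical planes are linked through shared pairs. \citet{FLMN2022} showed that they need not be, with a twelve-point counterexample to the related algorithm of \citet{LMM2019}. They restored exactness by starting the search at level $k$ from all the pairs found at level $k-1$, so that the levels $1, \ldots, k$ are computed in turn. Theirs is the closest earlier work, and the idea of using the preceding level is taken from it.
\medskip

Theorem 1 of \citet{Liu2014} therefore cannot be proved as printed, and we show that no choice of the starting pair saves it. What we prove is the same statement for a corrected search, which may also pass through the planes that cut off $k-2$ observations. One starting pair then suffices, no lower region is computed, and the only pairs examined are those on critical planes.
\medskip

The proof uses the $k$-set polytope $P_{k}$, the convex hull of all sums of $k$ observations. This polytope is due to \citet{EVW1997}. Its faces are described by \citet{AW2003}, and \citet{AF1999} use it for enumeration. Up to scale it is a zonoid region \citep{KM1997}, which \citet{MLB2009} compute by passing between adjacent facets. Our observation is that the Tukey region is the set of translations carrying $P_{k-1}$ into $P_{k}$. The facets of $P_{k}$ then supply both the finite description of the region and the connectivity that the search needs. Apart from textbook facts on convex polytopes, everything we use is proved below.
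\medskip

Section \ref{Algorithm} states the algorithm and the results. Section \ref{Comparisons} compares them with the original search and with the earlier proofs, and Section \ref{Conclusion} concludes. The proofs are in the Appendix.

\section{Algorithm}
\label{Algorithm}

Throughout, $p = 3$, $n \ge 4$, and the observations are in general position: no four are coplanar, and hence no three are collinear. For $0 < \tau \le \tau^{*} = \max_{x} d(x, F_{n})$, put
\[
\D = \{x \in \R^{3} : d(x, F_{n}) \ge \tau\}, \qquad k = \lceil n\tau \rceil .
\]
(For $\tau = 0$ the region is $\R^{3}$ and there is nothing to compute.) The set $\D$ is nonempty, but it may have empty interior. Taking $u$ in \eqref{depth} along some $X_{i} - x \ne 0$ shows that $\tau^{*} \le (n-1)/n$, so $1 \le k \le n-1$.
\medskip

For a unit vector $u$, let $\tau_{u}$ be the $k$-th smallest of the numbers $u^{T}X_{1}, \ldots, u^{T}X_{n}$, and let
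\[
B(u) = \{i : u^{T}X_{i} < \tau_{u}\}, \qquad T(u) = \{i : u^{T}X_{i} = \tau_{u}\}.
\]
The count in \eqref{depth} is at least $k$ exactly when $u^{T}x \ge \tau_{u}$. This gives the familiar description by directional quantiles \citep{KM2012},
\begin{equation}
\label{all}
\D = \{x : u^{T}x \ge \tau_{u} \text{ for all unit vectors } u\}.
\end{equation}
When $\#T(u) = 3$, we call $u$ \emph{critical} if $\#B(u) = k-1$, and \emph{auxiliary} if $\#B(u) = k-2$. These are the normals of the planes through three observations that have $k-1$, respectively $k-2$, observations strictly below them.
\medskip

For $I \subset \{1, \ldots, n\}$ write $X_{I} = \sum_{i \in I} X_{i}$, and let
\[
P_{m} = \conv\{X_{I} : \#I = m\}, \qquad P_{0} = \{0\}.
\]
The next two lemmas are proved in \emph{Appendix (A.2)}.
\medskip

\textbf{Lemma 1}. \textit{(i) $\D = \{x : x + P_{k-1} \subset P_{k}\}$.}

\textit{(ii) $P_{k}$ is 3-dimensional, and the inner unit normals of its facets are exactly the critical and the auxiliary vectors.}

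\textit{(iii) If the facets with normals $u$ and $u'$ share an edge, then $T(u)$ and $T(u')$ share a pair.}
\medskip

\textbf{Lemma 2}. \textit{A plane through three observations that has at most $k-2$ observations strictly on one of its sides does not meet $\D$.}
\medskip

Lemma 1 suggests that a search should follow the auxiliary vectors, and Lemma 2 suggests that it need not keep them. This leads to the following algorithm.
\begin{enumerate}
\item[2.1.] Set $k = \lceil n\tau \rceil$ and $\V = \emptyset$.

\item[2.2.] Choose a pair of subscripts contained in $T(u)$ for some critical or auxiliary $u$; \emph{see Appendix (A.1)}. Mark this pair and put it in a queue.

\item[2.3.] Remove a pair $\{i, j\}$ from the queue, and find all critical and auxiliary $u$ with $\{i, j\} \subset T(u)$; \emph{see Appendix (A.1)}. Add the critical ones to $\V$, and store their values $\tau_{u}$.

\item[2.4.] For every $u$ found in Step 2.3, critical or auxiliary, mark the unmarked pairs in $T(u)$ and put them in the queue.

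\item[2.5.] If the queue is empty, stop. Otherwise return to Step 2.3.
\end{enumerate}
The algorithm of \citet{Liu2014} is obtained by ignoring the auxiliary vectors and using $\lfloor n\tau \rfloor + 1$ for $k$. The latter equals $\lceil n\tau \rceil$ unless $n\tau$ is an integer. Each pair is treated at most once, in time $O(n \log n)$, so the original bound $O(n^{3} \log n)$ is unchanged. Our main result is proved in \emph{Appendix (A.3)}.
\medskip

\textbf{Theorem 1}. \textit{Let $\mathcal{X}^{n} \subset \R^{3}$ be in general position and let $\tau \in (0, \tau^{*}]$. For every choice of the pair in Step 2.2, the output $\V$ is the set of all critical vectors, and}
\[
\D = \bigcap_{u \in \V} \{x \in \R^{3} : u^{T}x \ge \tau_{u}\}.
\]

Following the auxiliary vectors brings in no extra pairs, as the next result shows; see \emph{Appendix (A.4)}.
\medskip

\textbf{Corollary 1}. \textit{Under the same assumptions, the following are equivalent for a pair $\{i, j\}$:}

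\textit{(a) the algorithm marks it;}

\textit{(b) it is contained in $T(u)$ for some critical $u$;}

\textit{(c) some plane through $X_{i}$ and $X_{j}$ has at most $k-1$ observations strictly on one of its sides.}

\noindent\textit{In particular, Step 2.3 is executed at most $3\,\#\V$ times.}

\section{Comparisons}
\label{Comparisons}

We first show that the original search has to be changed, and then compare the proofs.

\subsection{The original search}

The choice $k = \lfloor n\tau \rfloor + 1$ is one too large when $n\tau$ is an integer. For example, $\mathcal{D}_{1/n}$ contains all the observations, while each halfspace of the original search then cuts one off. This is easily mended. The omission of the auxiliary vectors is more serious. Consider the data
\begin{equation}
\label{data}
\begin{gathered}
X_{1} = (4, 0, 1), \quad X_{2} = (0, 4, -1), \quad X_{3} = (-4, 0, 1), \quad X_{4} = (0, -4, -1),\\
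X_{5} = (-1, -1, 3), \quad X_{6} = (-1, -1, -3), \quad X_{7} = (1, 1, 0),
\end{gathered}
\end{equation}
and take $\tau = 1/4$, for which both conventions give $k = 2$.
\medskip

\textbf{Proposition 1}. \textit{The data \eqref{data} are in general position and have $\tau^{*} > 1/4$. For $\tau = 1/4$ and every starting pair, the region returned by the algorithm of \citet{Liu2014} contains a point of depth $1/7$, and so differs from $\D$.}
\medskip

The proof is in \emph{Appendix (A.5)}. The sixteen critical triples form two families with no pair in common, and the region needs both. The corrected search crosses from one to the other through an auxiliary triple such as $\{1, 2, 5\}$.
\medskip

This is the same phenomenon as in \citet[Section 2.3]{FLMN2022}, where $n = 12$ and $k = 3$. It does not conflict with their result that the algorithm of \citet{LMM2019} is exact for $k = 2$, because that algorithm starts from several pairs.

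\subsection{Earlier proofs}

The argument of \citet{Liu2014} divides the directions into cones, reduces \eqref{all} to their extreme rays, and asserts that these rays are linked by arcs. It treats every extreme ray as critical, although such a ray may cut off $k-1$, $k-2$ or $k-3$ observations. One could read the original theorem with ``critical'' in this wider sense, contrary to the definition and the code given there. With $k = \lceil n\tau \rceil$, that version is true and follows from ours. Its starting pair is admissible by Corollary 1, its search finds every vector that ours finds, and its additional halfspaces contain $\D$ by \eqref{all}.
\medskip

The simplest correct proof known to us for a search of this kind, other than the trial of all pairs, is that of \citet{FLMN2022}. It has three parts: the description of $\D$ by critical halfspaces, which is quoted from the literature; their Theorem 4, which links consecutive levels; and an induction over the levels. Their arguments are built on polar polytopes and cover every dimension.
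\medskip

The present proof needs no cone decomposition, polarity or induction, and it proves the description of $\D$ along the way. For $p = 3$ and $2 \le k \le n\tau^{*}$ it also gives their Theorem 4, which says that every critical triple is linked, through critical triples sharing pairs, to one that shares a pair with an auxiliary triple. Indeed, auxiliary vectors exist by Theorem 1 at level $k-1$. It suffices to walk through adjacent facets of $P_{k}$ from the given facet to an auxiliary one, and to stop at the first auxiliary facet met.

\section{Concluding remarks}
\label{Conclusion}

The critical planes account for only part of the boundary of $P_{k}$, and that part can be disconnected. The auxiliary planes account for the rest. This explains both the failure of the original search and the exactness of the corrected one.
\medskip

Theorem 1 concerns exact arithmetic and data in general position, and we have made no timing experiments. Lemma 1(i) and its proof use neither general position nor $p = 3$, so the facets of $P_{k}$ may also be useful for data with ties or in higher dimensions.

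\section*{{\sc Appendix}}

\noindent\textit{(A.1) Steps 2.2 and 2.3}. An admissible pair for Step 2.2 exists by Lemma 1(ii). To find one, project the data onto the first two coordinates, and take two observations that project to the ends of an edge of the planar convex hull. The vertical plane through them has no observations on one side, so the pair is admissible by Corollary 1. The proofs of Theorem 1 and Corollary 1 do not depend on this rule.

Step 2.3 is the angular sweep of \citet{Liu2014}. Sort the other $n-2$ observations by their angle about the line $X_{i}X_{j}$, and turn an oriented plane once around this line. The number of observations below the plane is updated in constant time whenever the plane meets an observation. Report the meetings at which $k-1$ or $k-2$ observations lie strictly below. \endp
\bigskip

\noindent\textit{(A.2) Proofs of Lemmas 1 and 2}.

\emph{Lemma 1(i).} The minimum $s_{m}(u)$ of $u^{T}y$ over $y \in P_{m}$ is the sum of the $m$ smallest of the numbers $u^{T}X_{i}$. Hence $\tau_{u} = s_{k}(u) - s_{k-1}(u)$, and for each $u$,
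\begin{equation}
\label{one}
u^{T}x \ge \tau_{u} \quad \Longleftrightarrow \quad x + P_{k-1} \subset \{y : u^{T}y \ge s_{k}(u)\}.
\end{equation}
The halfspaces on the right are the supporting halfspaces of $P_{k}$, whose intersection is $P_{k}$. Thus (i) follows from \eqref{all}.

\emph{Lemma 1(ii).} Since $1 \le k \le n-1$, every $X_{i} - X_{j}$ is a difference of two points of $P_{k}$. So $P_{k}$ is 3-dimensional.

Fix $u$, write $B = B(u)$ and $T = T(u)$, and put $r = k - \#B$. Then $1 \le r \le \#T \le 3$. A set $I$ of size $k$ minimizes $u^{T}X_{I}$ exactly when it consists of $B$ and $r$ elements of $T$. The face of $P_{k}$ with inner normal $u$ is therefore
\[
X_{B} + \conv\{X_{J} : J \subset T,\ \#J = r\}.
\]
This is a point or a segment unless $\#T = 3$ and $r \in \{1, 2\}$, that is, unless $u$ is critical or auxiliary. In those cases let $T = \{a, b, c\}$ and $\Delta = \conv\{X_{a}, X_{b}, X_{c}\}$. The face is the triangle $X_{B} + \Delta$ if $r = 1$, and the triangle $X_{B} + X_{T} - \Delta$ if $r = 2$. So it is a facet.

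\emph{Lemma 1(iii).} By the last description, a common edge of the two facets is parallel to $X_{a} - X_{b}$ for a pair $\{a, b\} \subset T(u)$, and to $X_{a'} - X_{b'}$ for a pair $\{a', b'\} \subset T(u')$. If these pairs were different, four observations would be coplanar or three would be collinear.

\emph{Lemma 2.} We tilt the plane, as in the proof of Theorem 1 of \citet{LLZ2016}. Let the plane pass through $X_{a}, X_{b}, X_{c}$, and orient its normal $u$ so that at most $k-2$ observations lie strictly below it. Write a point of the plane as $z = \alpha X_{a} + \beta X_{b} + \gamma X_{c}$ with $\alpha + \beta + \gamma = 1$. After relabelling, $\alpha > 0$.

Choose $v$ with $v^{T}X_{a} < v^{T}X_{b} = v^{T}X_{c}$. Then $v^{T}z < v^{T}X_{b} = v^{T}X_{c}$. For small $\varepsilon > 0$, the vector $w = u + \varepsilon v$ therefore satisfies $w^{T}X_{i} > w^{T}z$ for $i = b, c$, and also for every $X_{i}$ strictly above the plane. At most $(k-2) + 1$ observations remain, so $d(z, F_{n}) \le (k-1)/n < \tau$. \endp
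\bigskip

\noindent\textit{(A.3) Proof of Theorem 1}. Call a facet of $P_{k}$ \emph{found} if its normal occurs in some execution of Step 2.3. By Step 2.2 and Lemma 1(ii), some facet is found. If the facet with normal $u$ is found, then all three pairs in $T(u)$ are treated. By Lemma 1(iii), every facet sharing an edge with it is then found as well. Any two facets of a 3-dimensional polytope are joined by a chain of facets sharing edges, since the boundary is a topological sphere and stays connected when the vertices are removed. Hence all facets are found, and $\V$ is the set of all critical vectors.

The polytope $P_{k}$ is the intersection of its facet halfspaces. So Lemma 1(i), Lemma 1(ii) and \eqref{one} give
\begin{equation}
\label{finite}
\D = \{x : u^{T}x \ge \tau_{u} \text{ for all critical and auxiliary } u\}.
\end{equation}
Suppose that some $x \notin \D$ satisfies all the critical inequalities. Move along a segment from a point of $\D$ to $x$, and let $z$ be the last point in $\D$. One of the finitely many inequalities in \eqref{finite} is an equality at $z$ and fails at $x$. It must be auxiliary. Then $z \in \D$ lies on an auxiliary plane, which contradicts Lemma 2. So the critical inequalities alone define $\D$. \endp
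\bigskip

\noindent\textit{(A.4) Proof of Corollary 1}. Theorem 1 and Step 2.4 show that (b) implies (a). A marked pair lies on a critical or auxiliary plane, so (a) implies (c).

For the remaining implication we need the bound $n \ge 2k+1$ of \citet{LLZ2016}, which can be seen as follows. Since $\D \ne \R^{3}$, Theorem 1 provides a critical plane. Its two open sides contain $k-1$ and $n-k-2$ observations. If $n \le 2k$, the second number is at most $k-2$. Points on either open side then have depth below $k/n$, so the nonempty set $\D$ lies in the plane. This contradicts Lemma 2.

Now assume (c). After a small rotation about the line $X_{i}X_{j}$, the plane contains no third observation and has $m \le k-1$ observations below it. A half-turn about the line changes this number to $n-2-m \ge k$. By general position it changes by one at a time, so at some moment it passes from $k-1$ to $k$. At that moment the plane contains a third observation and has $k-1$ observations strictly below it. This proves (b). The final assertion holds because each $T(u)$ contains three pairs. \endp
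\bigskip

\noindent\textit{(A.5) Proof of Proposition 1}. Here $(x, y, z)$ denotes the coordinates of a point. The map $(x, y, z) \mapsto (y, x, -z)$ permutes the data \eqref{data} as $(1\,2)(3\,4)(5\,6)$. Table \ref{Tab:Planes} lists all 35 triples up to this symmetry. None of the listed values is zero, so the data are in general position.

\begin{table}[H]
\centering
\footnotesize
\caption{For each triple: its image under the symmetry, an affine function vanishing on the triple, and the values of this function at the other four observations in increasing order of subscript. The last column gives the single observation cut off, when there is one.}
\label{Tab:Planes}
\begin{tabular}{cclrrrrc}
\toprule
Triple & Image & Function & \multicolumn{4}{c}{Values} & Cut off\\
\midrule
123 & 124 & $y+2z-2$         & $-8$  & $3$   & $-9$  & $-1$  & $X_{5}$\\
134 & 234 & $-y+2z-2$        & $-8$  & $5$   & $-7$  & $-3$  & $X_{5}$\\
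\midrule
156 & 256 & $x-5y-4$         & $-24$ & $-8$  & $16$  & $-8$  & $X_{4}$\\
356 & 456 & $-x-3y-4$        & $-8$  & $-16$ & $8$   & $-8$  & $X_{4}$\\
157 & 267 & $x+11y+8z-12$    & $24$  & $-8$  & $-64$ & $-48$ & $X_{2}$\\
167 & 257 & $5x+7y-8z-12$    & $24$  & $-40$ & $-32$ & $-48$ & $X_{2}$\\
357 & 467 & $-x+13y+8z-12$   & $-8$  & $32$  & $-72$ & $-48$ & $X_{2}$\\
367 & 457 & $-5x+17y-8z-12$  & $-40$ & $64$  & $-72$ & $-48$ & $X_{2}$\\
\midrule
125 & 126 & $x+3y+4z-8$      & $-8$  & $-24$ & $-24$ & $-4$  & \\
145 & 236 & $5x-9y+8z-28$    & $-72$ & $-40$ & $-48$ & $-32$ & \\
146 & 235 & $7x-3y-8z-20$    & $-24$ & $-56$ & $-48$ & $-16$ & \\
345 & 346 & $-5x-7y+4z-24$   & $-40$ & $-56$ & $-24$ & $-36$ & \\
\midrule
127 & 127 & $x-y-4z$         & $-8$  & $8$   & $-12$ & $12$  & \\
135 & 246 & $2y+z-1$         & $6$   & $-10$ & $-6$  & $1$   & \\
136 & 245 & $4y-z+1$         & $18$  & $-14$ & $-6$  & $5$   & \\
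137 & 247 & $y+z-1$          & $2$   & $-6$  & $1$   & $-5$  & \\
147 & 237 & $3x+y-8z-4$      & $8$   & $-24$ & $-32$ & $16$  & \\
347 & 347 & $x-y+4z$         & $8$   & $-8$  & $12$  & $-12$ & \\
567 & 567 & $x-y$            & $4$   & $-4$  & $-4$  & $4$   & \\
\bottomrule
\end{tabular}
\end{table}

Since $X_{7} = (3X_{1} + 3X_{2} + X_{3} + X_{4})/8$, every closed halfspace containing $X_{7}$ contains a second observation. So $\tau^{*} \ge 2/7 > 1/4$. The points $X_{1}$ and $X_{5}$ have depth $1/7$, since they are the only observations with the largest first and the largest third coordinate, respectively.

The critical triples are those in the first two blocks of the table, together with their images. A triple of the first block has all its subscripts in $\{1, 2, 3, 4\}$, and it cuts off $X_{5}$ or $X_{6}$. A triple of the second block has exactly one subscript in $\{1, 2, 3, 4\}$, and it cuts off one of $X_{1}, \ldots, X_{4}$. Triples from different blocks thus share no pair, and the original search finds triples from one block only. If this is the first block, the returned region contains $X_{1}$. If it is the second, the returned region contains $X_{5}$. \endp

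\end{document}
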